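# Sharp bounds on the gap of quench-driven Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-enhanced Markov chain Monte Carlo proposes moves by measuring a system after a quench. Orfi and Sels [Phys. Rev. A 110, 052414 (2024)] showed that no unital proposal improves on uniform guessing for a single marked item. Their bound weakens as more items are marked, and unitality imposes no exponential restriction on the random energy model. Here we determine how large the Markov gap of such unstructured problems can be, allowing any instance-independent mixing Hamiltonian and random evolution times of any length. For $N$ spins at low temperature, up to subexponential factors, the gap is at most $2^{-2N/3}$ if every step uses the same Hamiltonian and at most $2^{-N/2}$ if the Hamiltonian is redrawn. Both exponents are attained with many marked items. For the random energy model we find the optimal exponent of redrawn quenches at every temperature.

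---

*Introduction.* Layden et al. [1] proposed sampling the Boltzmann distribution of a classical Hamiltonian $H_c$ with moves generated by evolution under $H_c+hH_{\rm mix}$. The field $h$ and the evolution time are redrawn at each step, which avoids having to tune them. Orfi and Sels [2] proved that, for one marked item among $2^N$ configurations, the low-temperature gap is $O(2^{-N})$ for every unital proposal. The reason is that a doubly stochastic matrix cannot funnel many configurations into one. With $M$ marked items the same argument gives only $O(M/2^N)$.

Later work bounded the long-time gap by inverse participation ratios, which excludes an advantage for ergodic quenches but leaves localized ones open [3]. On small spin glasses, well-chosen fixed parameters slightly outperform random ones [4], and ramps outperform quenches [5]. Population transfer between marked states has been analyzed for the transverse field, where the tunnelling amplitude approaches $2^{-N/2}$ at large field [6]. Search lower bounds [7], including a recent one for marked items of unknown phase [8], do apply to every driver. However, they charge for evolution time and become empty in the long-time limit.

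We therefore ask what limits a quench when neither unitality nor time does. We find that the limit comes from resonance, and that its exponent depends on whether the Hamiltonian is redrawn. On the problems below, the randomization introduced in Ref. [1] for convenience can be worth an exponential factor.

*Quench Proposals.* Let $D=2^N$, $H_c=\sum_xE_x|x\rangle\langle x|$ and $\pi(x)\propto e^{-\beta E_x}$. The system evolves under $H=H_c+K$, where $K=hH_{\rm mix}$ is any real symmetric $D\times D$ matrix. Nothing is assumed about its norm or locality. The evolution time is exponentially distributed with mean $1/2\eta$. With $G=(H-E-i\eta)^{-1}$, Plancherel's theorem gives

$$
Q(x|y)=2\eta\int_0^\infty e^{-2\eta t}|\langle x|e^{-iHt}|y\rangle|^2dt=\frac{\eta}{\pi}\int|G_{xy}|^2dE=\frac{2\eta}{\pi}\int({\rm Im}\,G_{xy})^2dE. \tag{1}
$$

We include the long-time limit $\eta\to0$. A *fixed quench* uses one pair $(K,\eta)$. A *randomized quench* draws the pair afresh at each step, so that $Q$ is the corresponding average. These choices may depend on $N$, $\beta$ and the ensemble of problems, but not on the instance.

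Moves are accepted with the Metropolis rule, giving a transition matrix $P$. The last form in Eq. (1) and the Schur product theorem show that $Q$ is positive semidefinite. So is the matrix $\pi(x)P(x,y)$, which equals $\min(\pi(x),\pi(y))Q(x|y)$ plus a nonnegative diagonal (compare Ref. [9]). Thus $P$ has no negative eigenvalues, and its gap is [10]

$$
\delta=\min_f\frac{\mathcal E(f)}{{\rm Var}_\pi f},\qquad \mathcal E(f)=\frac12\sum_{x,y}\min(\pi(x),\pi(y))\,Q(x|y)\,(f_x-f_y)^2. \tag{2}
$$

Statements about random instances hold with probability tending to one as $N\to\infty$ at fixed $\beta$. The letters $C,c$ denote absolute constants, $\asymp$ hides constants, and $\lesssim$ hides powers of $N$.

*Unstructured Sampling.* The first problem has many marked items of unequal depth. Each configuration is marked independently with probability $M/D$, where $M\to\infty$ and $M\le D/2$. Unmarked configurations have energy zero. Marked ones have $E_x=-N-\xi_x$, with independent exponential variables $\xi_x$ of mean one. For $\beta\ge4/3$ we prove

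$$
\delta\lesssim\frac{\min(M,D^{1/3})}{D}\quad\text{(fixed)},\qquad\qquad \delta\lesssim\frac{\min(M,D^{1/2})}{D}\quad\text{(randomized)}. \tag{3}
$$

Both thresholds are sharp. An explicit fixed quench has $\delta\gtrsim M/D$ for $M\le D^{1/3}/N^5$ and $N$ divisible by three. An explicit mixer with a random field $h$ has $\delta\gtrsim M/D$ for $M\le D^{1/2}/N^5$.

The second problem is the random energy model [11], whose energies are independent centered Gaussians of variance $N$. It freezes at $\beta_c=\sqrt{2\ln2}$. Write $b=\beta/\beta_c$ and

$$
\kappa(b)=\min_{1/\sqrt2\le a\le1}\Big[a^2-\tfrac12+2b(1-a)\Big]=\begin{cases}(2-\sqrt2)\,b,& b\le1/\sqrt2,\\ \frac12-(1-b)^2,&1/\sqrt2\le b\le1,\\ \frac12,& b\ge1.\end{cases} \tag{4}
$$

At every temperature we prove

$$
\delta\le D^{-\frac43\kappa(3b/4)+o(1)}\quad\text{(fixed)},\qquad\qquad \delta\le D^{-\kappa(b)+o(1)}\quad\text{(randomized)}, \tag{5}
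$$

and a single randomized quench attains the second bound for all $b$.

The first exponent equals $2/3$ for $b\ge4/3$, and it exceeds the second whenever $b>1/\sqrt2$. In the latter range, the optimal randomized quench beats every fixed quench exponentially. It also beats the uniform proposal, whose gap is $1/(D\max\pi)$ [12], by a factor $D^{1/2+o(1)}$. Double stochasticity alone cannot give Eq. (5), since a symmetric proposal tailored to the instance has gap $D^{-o(1)}$ (Appendix B).

*Resonant Mixing.* We first describe the three constructions. Their gaps are derived in Appendices B and C.

A mixer that treats all configurations alike can couple a given pair with strength about $D^{-1/2}$. A random detuning of order one then makes the pair resonant with probability about $D^{-1/2}$. For marked items this is realized by

$$
H_{\rm mix}=\sigma_1^z+\sigma_1^x\otimes\mathsf H^{\otimes(N-1)},\qquad h\ \text{uniform in}\ [-N,N], \tag{6}
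$$

where $\mathsf H$ is the Hadamard gate. For the random energy model we use a Rosenzweig–Porter matrix [13], redrawn at each step,

$$
K=\sum_x\lambda_x|x\rangle\langle x|+\frac{W}{12}. \tag{7}
$$

The $\lambda_x$ are independent and uniform in $[0,7N]$. The symmetric matrix $W$ has zero diagonal and independent entries $\pm D^{-1/2}$ above it.

A fixed quench must instead try many detunings at once. We take

$$
K=q^2\sum_{j=1}^{q/2}jF_j,\qquad q=D^{1/3}, \tag{8}
$$

with mutually orthogonal projectors $F_j$ defined in Appendix C. Each marked state has weight about $1/q$ in each band, and the relative detuning of two marked states changes by about $1/q$ from one band to the next. Their relative coupling within a band is $\sqrt{q/D}$. At $q=D^{1/3}$ these scales match, so some band is resonant. It transfers probability about $q^{-2}=D^{-2/3}$.

*General Mixing.* All the new upper bounds follow from one inequality. Let $H_0$ be any real symmetric $D\times D$ matrix. Let $Q_{\lambda\mu}(k|x)$ be Eq. (1) for $H=H_0+\lambda|k\rangle\langle k|+\mu|x\rangle\langle x|$. Then, for all $L>0$ and $\eta\ge0$,

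$$
\frac1{D^2}\sum_{k\ne x}\frac1{L^2}\int_{-L}^{L}\!\int_{-L}^{L}Q_{\lambda\mu}(k|x)^{3/4}\,d\lambda\,d\mu\le\frac{CN^2}{\sqrt D}. \tag{9}
$$

Each term refers to a different Hamiltonian, so double stochasticity does not control the sum. The proof is in Appendix A. It borrows spectral averaging [14] and the use of fractional moments [15] from localization theory.

In both problems the energies are independent, and with probability tending to one they all lie in $[-3N,3N]$. Suppose their law has a positive density $\nu(E)/D$ on an interval $I\subset[-3N,3N]$. Set $p=3/4$ for a fixed quench and $p=1$ for a randomized one, and define

$$
\Sigma=\sum_{k\ne x:\ E_k,E_x\in I}\frac{Q(k|x)^p}{\nu(E_k)\nu(E_x)}.
$$

For a fixed quench, averaging one term over $E_k$ and $E_x$ gives $D^{-2}$ times the integral of $Q^{3/4}$ over $I^2$. This integral no longer depends on $E_k$ or $E_x$. At the cost of a factor two, its expectation may therefore be restricted to $|E_k|,|E_x|\le3N$. Equation (9), with $H_0=H_c+K$ and $L=6N$, now gives $\mathbb E\Sigma\le CN^4D^{-1/2}$. The same bound holds for a randomized quench, by linearity and $Q\le Q^{3/4}$. Markov's inequality yields $\Sigma\le N^5D^{-1/2}$.

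Let $E_{(1)}\le E_{(2)}\le\cdots$ be the ordered levels, with Boltzmann weights $\pi_1\ge\pi_2\ge\cdots$. Following Ref. [2], we take $f$ in Eq. (2) to be the indicator of the ground state $k$. Since $\pi_1(1-\pi_1)\ge\pi_2/2$,

$$
\delta\le2\sum_{x\ne k}e^{-\beta(E_x-E_{(2)})}Q(k|x). \tag{10}
$$

Suppose the two lowest levels lie in $I$ and all levels outside $I$ are at least $u$. Use $\sum_i s_i\le(\sum_is_i^p)^{1/p}$ for the terms inside $I$, and $\sum_xQ(k|x)=1$ for the others. This gives

$$
\delta\le2\max_{E\in I,\ E\ge E_{(2)}}e^{-\beta(E-E_{(2)})}\big[\nu(E_{(1)})\,\nu(E)\,\Sigma\big]^{1/p}+2e^{-\beta(u-E_{(2)})}. \tag{11}
$$

For marked items take $I=[-3N,-N]$ and $u=0$. Here $\nu(E)=Me^{E+N}$ is also the expected number of levels below $E$, so $\nu(E_{(1)})\le\nu(E_{(2)})\le N$. Since $\beta\ge1/p$, the maximum is at $E_{(2)}$, and $\delta\lesssim D^{-1/(2p)}$. Taking $f$ to be the indicator of the unmarked set gives $\delta\le CM/D$, as in Ref. [2]. Together these prove Eq. (3).

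For the random energy model take $u=-\beta_cN/\sqrt2$ and $I=[-3N,u]$. Then $\nu(-a\beta_cN)=D^{1-a^2+o(1)}$, and the two lowest levels are $-\beta_cN+o(N)$ [11]. The right side of Eq. (11) has decay exponent

$$
\min_{1/\sqrt2\le a\le1}\Big[\frac{a^2-1/2}{p}+2b(1-a)\Big]=\frac{\kappa(pb)}{p},
$$

which proves Eq. (5).

The same bounds hold for times uniform in $[0,\tau]$ or $[\tau/10,\tau]$, whose densities are at most a constant times an exponential density. By Markov's inequality in Eq. (10), the fixed-quench bounds also hold for all but a vanishing fraction of the individual times $t\in[0,\tau]$. Finally, choosing the best of $D^{o(1)}$ quenches after seeing the instance leaves the exponents unchanged, because $\Sigma$ can be summed over the candidates.

*Conclusion.* With many marked items, a fixed quench can saturate the unital bound only up to $M\approx2^{N/3}$, and a randomized quench only up to $M\approx2^{N/2}$. In the frozen random energy model, the best possible gap is the square root of the uniform one. These gains are not runtime speedups: our constructions evolve for exponentially long times, and Eq. (8) has exponentially large norm.

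We have not determined whether the fixed-quench bound is attained on the random energy model. Exceptional sharply tuned times, ancillas and ramps [5] also lie outside our bounds.

## Appendix A: Fractional Moment Derivation

Rescale energies so that $L=1$. Assume $\eta>0$, since the long-time limit follows by dominated convergence. In this appendix $G=(H-z)^{-1}$ and $R=(H_0-z)^{-1}$ are evaluated at $z=E+i\eta/2$. Define

$$
\rho_k=\frac{{\rm Im}\,G_{kk}}{\pi}=\frac{\eta}{2\pi}\|G|k\rangle\|^2,\qquad \phi=\frac{|G_{xk}|}{\|G|k\rangle\|},\qquad r_x=\frac{|R_{xk}|}{\|R|k\rangle\|}.
$$

Note that $\int\rho_k\,dE=1$, $\phi\le1$ and $\sum_xr_x^2=1$.

The imaginary part of the resolvent at height $\eta$ is the convolution of its value at height $\eta/2$ with a Poisson kernel. That kernel has $L^{6/5}$ norm $C\eta^{-1/6}$. Young's inequality $L^{6/5}*L^{3/2}\subset L^2$, applied to the last form in Eq. (1), gives

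$$
Q_{\lambda\mu}(k|x)^{3/4}\le C\eta^{1/2}\int|{\rm Im}\,G_{xk}|^{3/2}dE .
$$

At energies where $\rho_k\ge\rho_x$, positivity of ${\rm Im}\,G$ implies $|{\rm Im}\,G_{xk}|\le\pi\rho_k$. We also have $|{\rm Im}\,G_{xk}|\le\phi\sqrt{2\pi\rho_k/\eta}$. Multiplying the second bound by the square root of the first gives $\eta^{1/2}|{\rm Im}\,G_{xk}|^{3/2}\le C\rho_k\phi$. The other energies are covered by exchanging $(k,\lambda)$ with $(x,\mu)$. It therefore suffices to prove, for each $k$,

$$
\sum_{x\ne k}\int dE\int_{-1}^1d\mu\int_{-1}^1d\lambda\ \mathbf 1[\rho_k\ge\rho_x]\,\rho_k\,\phi\le CN^2\sqrt D. \tag{A1}
$$

*The integral over $\lambda$.* Changing $\lambda$ multiplies $G|k\rangle$ by a scalar, so $\phi$ does not depend on $\lambda$. Moreover $1/G_{kk}-\lambda$ does not depend on $\lambda$, so $\rho_k$ is a Cauchy probability density in $\lambda$. The resolvent identity reads

$$
G|k\rangle=R|k\rangle-\lambda R_{kk}\,G|k\rangle-\mu R_{xk}\,G|x\rangle .
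$$

If $\rho_k\ge\rho_x$ and $|R_{kk}|,|R_{xk}|\le1/4$, it implies $\|G|k\rangle\|\le2\|R|k\rangle\|$. In all cases, then,

$$
\int_{-1}^1\mathbf 1[\rho_k\ge\rho_x]\,\rho_k\,d\lambda\le\frac8\pi{\rm Im}\,R_{kk}+\mathbf 1\big[|R_{kk}|>\tfrac14\big]+\mathbf 1\big[|R_{xk}|>\tfrac14\big]. \tag{A2}
$$

The right side does not depend on $\mu$.

*The integral over $\mu$.* Evaluate $\phi$ at $\lambda=0$. If $R_{xk}=0$, then $\phi=0$. Otherwise

$$
\frac{G|k\rangle}{G_{xk}}=\frac{(1+\mu R_{xx})R|k\rangle}{R_{xk}}-\mu R|x\rangle
$$

is affine in $\mu$. Hence $\phi^{-2}=A^2(\mu-\mu_0)^2+B^2$ for some real $A,B,\mu_0$, and $\phi=r_x$ at $\mu=0$. Since $|\mu_0|\le|\mu-\mu_0|+1$, we obtain $\phi\le r_x(1+|\mu-\mu_0|^{-1})$. Using $\phi\le1$ where $|\mu-\mu_0|\le1/D$ gives

$$
\int_{-1}^1\phi\,d\mu\le CN\,(r_x+1/D). \tag{A3}
$$

*The sum over $x$.* By Cauchy–Schwarz, the sum of $r_x+1/D$ over any $n$ configurations is at most $2\sqrt n$. Let $n(E)$ count the $x$ with $|R_{xk}|>1/4$. By Eqs. (A2) and (A3), the left side of Eq. (A1) is at most

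$$
CN\Big[\sqrt D+\sqrt D\,\big|\{E:|R_{kk}|>\tfrac14\}\big|+\int\sqrt{n(E)}\,dE\Big]. \tag{A4}
$$

The middle term obeys a standard weak-$L^1$ bound. When $|R_{kk}|>1/4$, the Cauchy density $\pi^{-1}{\rm Im}(\lambda+1/R_{kk})^{-1}$ has at least half its mass in $|\lambda|\le8$. For each $\lambda$, its integral over $E$ is one. The set therefore has measure at most $32$.

For the last term, the spectral decomposition of $H_0$ gives $\|R|k\rangle\|^2\le\sum_jw_j/(E-e_j)^2$, where $\sum_jw_j=1$ and hence $\sum_j\sqrt{w_j}\le\sqrt D$. Given $s>0$, remove the intervals $|E-e_j|\le\sqrt{w_j}/s$, of total length at most $2\sqrt D/s$. On the remaining energies, $\int\|R|k\rangle\|^2dE\le2s\sqrt D$. Consequently,

$$
\big|\{E:\|R|k\rangle\|\ge s\}\big|\le4\sqrt D/s .
$$

The function $\sqrt{n(E)}$ is at most $4\|R|k\rangle\|$, and its nonzero values lie in $[1,\sqrt D]$. Integrating over its level sets gives $\int\sqrt n\,dE\le16\sqrt D\,(1+\ln\sqrt D)$. Substitution in Eq. (A4) proves Eq. (A1), and hence Eq. (9).

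## Appendix B: Spectral Gap of the Random Energy Model

Use Eq. (7) with $\eta=2^{-j}$, where $j$ is uniform in $\{0,\dots,\lfloor N/2\rfloor\}$.

*Proposal probabilities.* This step applies to any $H_c$ with levels in $[-3N,3N]$. Fix $x\ne y$ with $E_y\le E_x$. Let $n_x$ be the larger of $\sqrt D$ and the number of levels not exceeding $E_x+4$. We claim that

$$
Q(x|y)\ge\frac{c}{N^3n_x}. \tag{B1}
$$

Keep only the value of $j$ with $n_x/D\le\eta<2n_x/D$. Let $H'$ and $W'$ be $H$ and $W$ with rows and columns $x,y$ deleted. Let $w_x,w_y$ be the deleted columns of $W$, restricted to the remaining rows. With $z=E+i\eta$ and $G'=(H'-z)^{-1}$, the Schur complement formula gives

$$
G_{xy}=\frac{-g}{(\lambda_x-a_x)(\lambda_y-a_y)-g^2},\qquad g=\frac{W_{xy}}{12}-\frac{w_x^TG'w_y}{144},\qquad a_x=z-E_x+\frac{w_x^TG'w_x}{144},
$$

and likewise for $a_y$. None of $g,a_x,a_y$ depends on $\lambda_x$ or $\lambda_y$.

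With probability tending to one, $\|W'\|\le3$ [16]. Since the shifts $\lambda$ are nonnegative, Weyl's inequality then shows that $H'$ has at most $n_x$ eigenvalues below $E_x+3$. Draw $E$ uniformly from $[E_x+1,E_x+2]$. Each of those eigenvalues contributes at most $\pi/\eta$ to the mean of $\|G'\|_F^2$, and every other eigenvalue contributes at most one. The mean is thus at most $5D$.

The vectors $w_x,w_y$ are independent of each other and of $G'$. Therefore, conditional on $\|W'\|\le3$, the quantity

$$
\|G'w_x\|^2+\|G'w_y\|^2+D\,|w_x^TG'w_y|^2
$$

has mean at most $15$. For large $N$ it is at most $36$ with probability at least $1/2$. On that event,

$$
\frac1{24\sqrt D}\le|g|\le\eta,\qquad 0<{\rm Im}\,a_{x,y}\le2\eta,\qquad \tfrac12\le{\rm Re}\,a_{x,y}\le6N+3 .
$$

With conditional probability $(\eta/7N)^2$, the shifts $\lambda_x,\lambda_y$ lie within $\eta/2$ of ${\rm Re}\,a_x,{\rm Re}\,a_y$, respectively. Then $|G_{xy}|^2\ge c/(D\eta^4)$. Equation (1) and the probability of the chosen $j$ give $Q(x|y)\ge c/(N^3D\eta)$, which proves Eq. (B1).

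*The gap.* Label configurations by increasing energy. The standard entropy formula of the random energy model [11], expressed in terms of ordered levels, is

$$
E_{(i)}=-\beta_cN\sqrt{1-\log_Di}+o(N)\qquad\text{uniformly for }1\le i\le D/2. \tag{B2}
$$

Let $A_l=\{1,\dots,2^l\}$ and $l_0=\lceil N/2\rceil$. By Eqs. (B1) and (B2), there is $\theta=D^{-o(1)}$ such that

$$
Q(i|j)\ge\theta\,2^{-l}\qquad\text{for all distinct }i,j\in A_l\text{ and all }l\ge l_0. \tag{B3}
$$

Normalize $f$ so that $\mathcal E(f)=\theta$. Let $\bar f_l$ be its uniform mean on $A_l$, and let $f_*$ be its Boltzmann mean on $A_{l_0}$. Put $m_l=2^l\pi_{2^l}$ and $\Delta=\pi(A_{l_0})/(2^{l_0}\pi_1)\le1$. Then Eq. (B3) gives

$$
\sum_{i\in A_{l_0}}\pi_i(f_i-f_*)^2\le\frac1\Delta,\qquad \pi_{2^l}\sum_{i\in A_l}(f_i-\bar f_l)^2\le1\quad(l\ge l_0),
$$

$$
\sum_{l=l_0}^{N-1}\ \sum_{j\in A_{l+1}\setminus A_l}\pi_j(f_j-\bar f_l)^2\le2 .
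$$

The first two inequalities follow by writing a variance as a sum over pairs. The third follows from Jensen's inequality.

Set $d_{l_0}=\bar f_{l_0}-f_*$, and $d_l=\bar f_l-\bar f_{l-1}$ for $l>l_0$. The first two inequalities imply $d_l^2\le2/(\Delta m_l)$. The first and third show that the step function $f_*+\sum_{l=l_0}^{N-1}d_l\mathbf 1_{A_l^c}$ is within squared $L^2(\pi)$ distance $3/\Delta$ of $f$. Therefore

$$
{\rm Var}_\pi f\le\frac6\Delta+\frac{4N}{\Delta}\sum_{l=l_0}^{N-1}\frac{\pi(A_l)\pi(A_l^c)}{m_l}. \tag{B4}
$$

By Eq. (B2), $\log_D(m_l/\pi_1)=s-2b(1-\sqrt{1-s})+o(1)$ for $s=l/N<1$. The limiting function is concave, so it has a single peak. Also,

$$
\pi(A_l)\le2\sum_{j\le l}m_j,\qquad \pi(A_l^c)\le\sum_{l\le j<N}m_j .
$$

One of these sums runs away from the peak and is at most $m_lD^{o(1)}$. Thus Eq. (B4) gives $\delta\ge\Delta D^{-o(1)}$. Finally, substituting $a=\sqrt{1-s}$,

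$$
\Delta\ge\max_{l\le l_0}\frac{m_l}{2^{l_0}\pi_1}=D^{-\kappa(b)+o(1)},
$$

which matches Eq. (5).

The instance-dependent proposal $Q(i|j)=1/(2N\max(i,j))$ for $i\ne j$ is symmetric and has holding probability at least $1/2$ for large $N$. It satisfies Eq. (B3) with $l_0=0$, where $\Delta=1$. Its gap is therefore $D^{-o(1)}$.

## Appendix C: Spectral Gaps with Many Marked Items

Set $\bar M=D^{1/2}/N^5$ for Eq. (6) and $\bar M=D^{1/3}/N^5$ for Eq. (8). Assume $M\le\bar M$, and put $\omega=1/(N^2\bar M)$. Each mixer divides the configurations into equal halves, labelled $s(x)=\pm$. Write $v_x=1/|E_x|$ for marked $x$, and let $k_\pm$ be the lowest configuration in each half.

The following hold with probability tending to one.

1. All $v_x$ lie in $[1/2N,1/N]$, and each half contains at least $M/4$ marked items.
2. When that interval is cut into cells of length $\omega$, no cell contains more than $N$ of the $v_x$.
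3. The energies of $k_+$ and $k_-$ differ by at most $\ln N$. Each is at least $1/N$ from every level in the other half, and $\pi_1\ge1/N$.

Property 1 follows from the union and Chernoff bounds. For property 2, each of the at most $N\bar M$ cells has mean occupation at most $4$, so the failure probability is at most $N\bar M4^N/N!$.

For property 3, the numbers $\xi_x-\ln M$ in the two halves are independent and have intensity $e^{-u}du/2$ on $u\ge-\ln M$. Their maxima are bounded in probability, and so is $\sum_xe^{\beta(\xi_x-\ln M)}$, because $\beta>1$. An interval of length $2/N$ around either maximum contains a level of the other half with vanishing probability. Finally, all unmarked configurations together weigh less than any marked one, since $De^{-\beta N}<1$.

*Reduction to the marked subspace.* As in Ref. [6], we eliminate the unmarked configurations. Let $G^0=(K-z)^{-1}$ with $z=E+i\eta$. At all parameters used below, we will check that:

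- $G^0_{xx}=\gamma_{s(x)}$, where ${\rm Im}\,\gamma_\pm\asymp\omega$;
- off-diagonal entries are $O(\epsilon)$ and have modulus $\asymp\epsilon$ between opposite halves, where $\epsilon=O(N^{-6}\bar M^{-1})$.

Let $\mathcal T$ be the inverse of the marked block of $G^0-{\rm diag}(v)$. The resolvent identity gives $G|x\rangle=-v_xG^0\mathcal T|x\rangle$ for marked $x$. In particular, $G_{yx}=-v_xv_y\mathcal T_{yx}$ for distinct marked $x,y$.

Put $d_x=(\gamma_{s(x)}-v_x)^{-1}$. Summing over the cells in property 2 gives $\sum_x|d_x|=O(N^2/\omega)$, so $\epsilon\sum_x|d_x|=O(N^{-2})$. The expansion of $\mathcal T$ in off-diagonal entries therefore converges absolutely, and its lowest nonzero order dominates. For marked $x$ and any $y$ in the opposite half,

$$
|G_{yx}|\asymp\begin{cases}\epsilon\,|d_xd_y|/N^2,& y\text{ marked},\\ \epsilon\,|d_x|/N,& y\text{ unmarked}.\end{cases} \tag{C1}
$$

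Call $x$ resonant when $|d_x|\asymp1/\omega$. For both mixers we will deduce that such pairs satisfy

$$
Q(x|y)\ge\frac{c}{N^3D}\times\begin{cases}\bar M,& y\text{ marked and }|E_x-E_y|\ge1/N,\\ 1,& y\text{ unmarked}.\end{cases} \tag{C2}
$$

*Random field.* For Eq. (6), let $s$ be the first spin and take $\eta=1/\bar M$. Since $H_{\rm mix}^2=2$,

$$
G^0=\frac{hH_{\rm mix}+z}{2h^2-z^2},\qquad \gamma_\pm=\frac{z\pm h}{2h^2-z^2}.
$$

When $|E|\asymp N$ and $|h|\le|E|/2$, the two conditions above hold with $\epsilon=|h|N^{-2}D^{-1/2}$. The derivatives of $\gamma_\pm$ in $z$ and $h$ are then $O(N^{-2})$.

Take marked $x,y$ with $s(x)=+$, $s(y)=-$ and $|E_x-E_y|\ge1/N$. Put $v_\pm=(v_x\pm v_y)/2$, so that $|v_-|\le v_+/3$. The equations $\gamma_+=v_x$ and $\gamma_-=v_y$ have the real solution

$$
(z,h)=-\frac{(v_+,v_-)}{v_+^2-2v_-^2}.
$$

It satisfies $|z|\asymp N$, $|h|\le\min(|z|/3,\,6N/7)$ and $|h|\asymp|E_x-E_y|$. Both states are resonant when $E$ and $h$ lie within $\eta$ of this point. Equations (1) and (C1) give

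$$
Q(x|y)\ge c\,\frac\eta N\,\frac{\eta^2\epsilon^2}{N^4\omega^4}\ge\frac{c\bar M}{N^3D}.
$$

For unmarked $y$, use $h\in[1,2]$. On $[-3N,-N/2]$ we have $\gamma_\pm=-1/E+O(N^{-2})$. By continuity and the derivative bound, $x$ is resonant on an energy interval of length $\eta$. Hence $Q(x|y)\ge cN^{-1}\eta^2\epsilon^2/(N\omega)^2\ge c/(N^3D)$.

*Fixed mixer.* Identify configurations with $\mathbb F_q^3$, where $q=2^{N/3}$. Let $\chi=(-1)^{\rm tr}$ be the standard additive character, let $s(x)=\chi(x_3)$, and let $S$ be the diagonal matrix of these signs.

We use a quadratic construction of the kind familiar from mutually unbiased bases [17]. For $a\in\mathbb F_q$, let $\Pi_a$ project onto the Fourier modes $(p_1,p_2,p_1p_2+a)$. These projectors are mutually orthogonal, and $S\Pi_aS=\Pi_{a+1}$. With $e=x-y$,

$$
\langle x|\Pi_a|y\rangle=\frac1{q^3}\sum_{p_1,p_2}\chi\big(e_1p_1+e_2p_2+e_3(p_1p_2+a)\big)=\begin{cases}\delta_{xy}/q,& e_3=0,\\ \pm q^{-2},& e_3\ne0.\end{cases}
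$$

In the second case, the sum over $p_2$ forces $p_1=e_2/e_3$. Configurations in opposite halves always have $e_3\neq0$.

Choose one $a_j$ from each of the $q/2$ pairs $\{a,a+1\}$. Let the numbers $t_j$ be equally spaced from $-1/3$ to $1/3$, and define

$$
F_j=\sqrt{1+t_jS}\ \Pi_{a_j}\sqrt{1+t_jS}.
$$

Since $\Pi_aS\Pi_a=0$, each $F_j$ is a projector. Its range lies in that of $\Pi_{a_j}+\Pi_{a_j+1}$, so different $F_j$ are orthogonal. This defines Eq. (8).

Take $\eta=1/(q\bar M)$, and near the $j$th band write $\zeta=q(q^2j-z)$. For ${\rm Re}\,\zeta\asymp N$,

$$
G^0=\frac{qF_j}{\zeta}+O(q^{-2}),\qquad \gamma_\pm=\frac{1\pm t_j}{\zeta}+O(q^{-2}),
$$

where the first error is in operator norm. The two conditions hold with $\epsilon=1/(Nq)$. A marked state $x$ is resonant when ${\rm Re}\,\zeta$ is within $O(1/\bar M)$ of $(1+s(x)t_j)|E_x|$. This is an energy interval of length $\asymp\eta$ in every band.

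For unmarked $y$, summing over the bands gives $Q(x|y)\ge cq\,\eta^2\epsilon^2/(N\omega)^2=c/D$. For marked $y$, the ratio $E_x/E_y$ lies in $[1/2,2]$. Some $t_j$ therefore places the two resonant values of ${\rm Re}\,\zeta$ within $O(N/q)=o(1/\bar M)$ of each other. That band gives

$$
Q(x|y)\ge\frac{c\,\eta^2\epsilon^2}{N^4\omega^4}=\frac{c\bar M}{N^3D}.
$$

This completes the proof of Eq. (C2).

*The gap.* Join each marked $x$ to the lowest configuration $k(x)$ of the opposite half. By property 3, Eq. (C2) applies to this edge, and $\min(\pi(x),\pi(k(x)))\ge N^{-\beta}\pi(x)$. Thus

$$
\sum_{x\ \rm marked}\pi(x)(f_x-f_{k(x)})^2\lesssim\frac D{\bar M}\,\mathcal E(f).
$$

The term in which $x$ is the ground state $k$ controls $(f_{k_+}-f_{k_-})^2$, because $\pi_1\ge1/N$. The same bound therefore holds with $f_k$ in place of $f_{k(x)}$.

For unmarked $y$, average the inequality $(f_y-f_k)^2\le2(f_y-f_x)^2+2(f_x-f_k)^2$ over the marked $x$ in the opposite half. Multiply by $\pi(y)$ and sum over $y$. The first part is $\lesssim(D/M)\mathcal E(f)$, by Eq. (C2) and property 1. The second is at most $2\sum_{x\ \rm marked}\pi(x)(f_x-f_k)^2$, because the total unmarked weight is below every marked weight. Hence ${\rm Var}_\pi f\lesssim(D/M)\mathcal E(f)$, and Eq. (2) gives $\delta\gtrsim M/D$ for both mixers.
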